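\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\calM}{\mathcal{M}}
\floatname{algorithm}{Mechanism}

\title{Exact EF1 for Subadditive Valuations with an Incentive Ratio\\
Polynomial in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic mechanisms without payments that allocate all of $m$ indivisible goods among $n$ agents. The \emph{incentive ratio} of a mechanism is the largest factor by which an agent can raise his utility by misreporting. Tao and Yang showed that if valuations are both subadditive and cancelable, then \emph{envy-freeness up to one good (EF1)} is compatible with an incentive ratio of $2$, achieved by Round-Robin. They also showed that no finite ratio is possible if subadditivity is dropped. We ask what happens if cancelability is dropped instead.

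For all monotone subadditive valuations, we give an exactly EF1 mechanism whose incentive ratio is polynomial in $n$, with a large exponent, and independent of $m$. It uses polynomially many value queries. To our knowledge, no finite bound for exact EF1 was known even for three submodular agents. For two subadditive agents, we show that the optimal incentive ratio is exactly $2$, with or without cancelability. This raises the known lower bound for subadditive cancelable valuations from $(1+\sqrt5)/2$ to $2$. Hence Round-Robin is optimal among EF1 mechanisms for that class, in the worst case over $n$.
\end{abstract}

\section{Introduction}

In discrete fair division, a set of indivisible goods has to be divided among agents with different preferences. Envy cannot always be avoided, so the standard requirement is \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}: any envy toward a bundle must disappear once some good is removed from it. The Envy-Graph Procedure of \cite{LMMS04} finds an EF1 allocation for all monotone valuations.

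When valuations are private, agents may lie about them, and no truthful mechanism is EF1 even for two additive agents \cite{ABCM17}. One can still try to limit the profit from lying. The \emph{incentive ratio} measures this profit by comparing the best utility an agent can reach with the utility he gets by telling the truth. Round-Robin has incentive ratio $2$ for additive valuations \cite{XL20}.

Tao and Yang \cite{TY23} studied how far this extends. Round-Robin keeps its ratio of $2$ for valuations that are both \emph{subadditive} and \emph{cancelable}, and no EF1 mechanism for this class has a ratio below $\varphi=(1+\sqrt5)/2$. Subadditivity is essential, since every EF1 mechanism for cancelable valuations has an infinite ratio. Without cancelability, each of their mechanisms gives up one of the two goals. A variant of Round-Robin has ratio $n$ for submodular valuations but is only $\frac12$-EF1. The two implementations of the Envy-Graph Procedure that they analyze are EF1, but have infinite ratios already with at most three agents and four goods.

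This suggests a question about the other hypothesis of their theorem. \emph{Is cancelability also essential, or does subadditivity alone allow exact EF1 with a finite incentive ratio for every number of agents?}

\subsection{Our Contributions}

We show that subadditivity alone suffices. All mechanisms below are deterministic and allocate every good. Table~\ref{tab:results} compares our bounds with the earlier ones.

\begin{itemize}
\item For $n$ agents with subadditive valuations, we give an EF1 mechanism with incentive ratio at most $16n^{103}$, whatever the number of goods (Theorem~\ref{thm:main}). This covers submodular and XOS valuations. We have not optimized the exponent.

\item For two agents with subadditive cancelable valuations, every EF1 mechanism has incentive ratio at least $2$ (Theorem~\ref{thm:lower}). This closes the gap $[\varphi,2]$ in \cite{TY23}. We also observe that a known cut-and-choose protocol has ratio at most $2$ for two subadditive agents (Theorem~\ref{thm:two}). So with two agents, cancelability does not affect the optimal ratio.
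\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Valuations & Agents & Bounds in \cite{TY23} & This paper\\
\midrule
Subadditive & each $n$ & no upper bound & $\le 16n^{103}$\\
Subadditive & $n=2$ & $\ge\varphi$ & $2$\\
Subadditive cancelable & $n=2$, or worst case over $n$ & $[\varphi,2]$ & $2$\\
\bottomrule
\end{tabular}
\caption{The optimal incentive ratio under exact EF1. The lower bound $\varphi$ also holds under $(\varphi-1)$-EF1, whereas ours is proved for exact EF1. For submodular valuations, \cite{TY23} achieves ratio $n$ with $\frac12$-EF1.}
\label{tab:results}
\end{table}

The difficulty in the upper bound comes from single valuable goods. If an agent is refused the only good he wants, then no false report may give it to him. We therefore keep such a good, and its owner, out of all exchanges of bundles. Exact EF1 then requires the owner to be satisfied with what he has. We could wait until he prefers his good to all remaining goods together. However, an agent with geometrically decreasing values may then be displaced $n-1$ times and lose an exponential factor.

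Our mechanism stops much earlier. Agents who have left can each absorb a set that nobody envies. This lets us split the remaining goods into blocks, and an owner only needs to prefer his good to each block. Agents shape the blocks by raising prices on goods, and they earn a larger budget when those goods are given away. We show that an agent cannot keep losing value without his budget growing, and that budgets are bounded.

\subsection{Related Work}

The closest work is \cite{TY23}. Since then, Huang, Tao, Yang and Zhou \cite{HTYZ25} have determined group versions of the incentive ratio for Round-Robin and other mechanisms with additive valuations. Amanatidis, Birmpas and Reiffenh\"auser \cite{ABR26} study the Envy-Graph Procedure with strategic agents, including subadditive ones. Their results concern equilibria and the fairness of best responses. Equilibria of Round-Robin beyond additive valuations are studied in \cite{ABLLR23}. For truthful mechanisms, see \cite{BM24} for further impossibility results and \cite{BT24} for what randomization allows.

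We use several known ideas. The cycles and paths in our first phase follow top trading cycles \cite{SS74} and its extension to newcomers and vacant houses \cite{AS99}. Our second phase combines the Envy-Graph Procedure with the idea of exchanging with the unallocated goods until nobody envies them \cite{CKMS21}. The extremal choice in Lemma~\ref{lem:drop} is in the spirit of region growing \cite{LR99}. The two-agent protocol is that of Bil\`o et al.\ \cite{BCF22}. Our lower bound adapts the notion of control from \cite{ABCM17,TY23} to majorities of three goods.

\section{Preliminaries}

Let $N=[n]$ be the agents, with $n\ge2$, and let $G=\{g_1,\dots,g_m\}$ be the goods. An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $G$. Every valuation $v:2^G\to\mathbb R_{\ge0}$ is monotone and has $v(\emptyset)=0$. We write $v(g)$, $S+g$ and $S-g$ for $v(\{g\})$, $S\cup\{g\}$ and $S\setminus\{g\}$. A valuation is
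\begin{itemize}
\item \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T\subseteq G$;
\item \emph{cancelable} if $v(S+g)>v(T+g)$ implies $v(S)>v(T)$ whenever $g\notin S\cup T$.
\end{itemize}
An agent \emph{envies} a set if he values it strictly more than his own bundle.

\begin{definition}[EF1]
An allocation $A$ is \emph{EF1} if for all $i,j\in N$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j-g)$.
\end{definition}

A \emph{mechanism} $\calM$ for a class of valuations maps each profile of reports from the class to an allocation. It is EF1 if its output is always EF1 for the reported valuations.

\begin{definition}[Incentive Ratio]
The \emph{incentive ratio of $\calM$ for $n$ agents} is the least $\alpha\in[1,\infty]$ such that
\[
v_i(\calM_i(v_i',v_{-i}))\le\alpha\cdot v_i(\calM_i(v_i,v_{-i}))
\]
for every $m$, every profile $(v_1,\dots,v_n)$, every agent $i$ and every report $v_i'$. It is infinite if no finite $\alpha$ works.
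\end{definition}

The definition in \cite{TY23} also takes the supremum over $n$. We keep $n$ explicit, as is done there for submodular valuations. All unspecified choices in our mechanisms are made by a fixed rule on indices.

We use two standard facts. First, the Envy-Graph Procedure \cite{LMMS04} extends any partial EF1 allocation to a complete one in polynomially many steps. It only adds goods to bundles and permutes bundles, and it lowers nobody's utility. The second fact is the following bound.

\begin{lemma}\label{lem:floor}
Let $A$ be EF1, let $v_i$ be subadditive, and let $a=v_i(A_i)$. If $y\ge0$ and $v_i(g)\le y$ for every $g\in S$, then $v_i(S)\le na+(n-1)y$.
\end{lemma}

\begin{proof}
We have $v_i(S\cap A_i)\le a$. For $j\ne i$, removing at most one good from $S\cap A_j$ leaves a set of value at most $a$, so $v_i(S\cap A_j)\le a+y$. Summing over all bundles proves the claim.
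\end{proof}

\section{Subadditive Valuations}\label{sec:main}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
For $n$ agents with subadditive valuations, there is an EF1 mechanism with incentive ratio at most $16n^{103}$. The number of value queries and real operations that it uses, including square roots, is polynomial in $n$ and $m$.
\end{theorem}

We assume $m\ge n$. Otherwise we add goods of zero marginal value and delete them at the end, which preserves utilities and EF1. The first phase of the mechanism gives one good to each agent, and the second phase allocates the rest.

\subsection{Assigning One Good to Each Agent}

Agents arrive in the order $1,\dots,n$. An agent who has been processed is either \emph{settled} or \emph{waiting}. A settled agent $i$ permanently owns one good $c_i$, which is called \emph{closed}. A waiting agent temporarily \emph{holds} one good. Goods that are neither closed nor held are \emph{free}, and goods that are held or free are \emph{open}. An agent's \emph{favorite} is his most valuable open good. The sets of free goods and of open goods will only shrink.

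\paragraph{Prices and budgets.}
Every good has a price $p(g)\in[0,1]$, initially $0$, and we write $p(S)=\sum_{g\in S}p(g)$. Prices are internal bookkeeping, and nobody pays them. When an agent raises $p(g)$ from $s$ to $u$, he acquires a \emph{stake} $[s,u]$ in $g$, of \emph{size} $u-s$. At any time, the \emph{budget} of agent $i$ is
\[
B_i=\frac1{4n}+\frac14\sum_{[s,u]}\left(\sqrt u-\sqrt s\right),
\]
where the sum is over his stakes in closed goods. The total size of his stakes in \emph{free} goods is never allowed to exceed $B_i$. Prices and budgets never decrease.

The stakes in one good are subintervals of $[0,1]$ with disjoint interiors. Each closed good therefore contributes at most $\frac14$ to all budgets together. If $k$ agents are settled and $F$ is the set of free goods, then
\begin{equation}\label{eq:mass}
p(F)\le\sum_{i\in N}B_i\le\frac{k+1}{4}.
\end{equation}

\paragraph{Tests.}
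To \emph{test} agent $i$, let $h$ be his value for his favorite. Call a free good \emph{large} if $v_i(g)>h/(4n)$, and \emph{small} otherwise. The \emph{target price} of a large good is $\min\{1,2v_i(g)/h\}$. Agent $i$ goes through the large goods in order and raises every price that is below its target up to the target. He stops early, possibly partway through a good, if the total size of his stakes in free goods reaches $B_i$. He \emph{passes} if afterwards
\begin{enumerate}
\item[(T1)] every large good has at least its target price, and
\item[(T2)] the set of all small goods is worth at most $h/2$ to him.
\end{enumerate}
Otherwise he \emph{fails}. An agent can fail only if $h>0$ and some good is free. If an agent passed his latest test and his favorite is held, he \emph{points} to its holder, who may be himself. Other agents point to nobody.

\begin{algorithm}[ht]
\caption{First phase}\label{alg:first}
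\begin{algorithmic}[1]
\For{$j=1,\dots,n$}
  \Repeat
    \State Test every waiting agent.
    \State If their pointers contain a cycle, settle all agents on one cycle with their favorites.
  \Until{no cycle was found}
  \State Test agent $j$.\label{line:arrive}
  \State Follow pointers from $j$ to obtain a maximal path $j=i_0\to i_1\to\dots\to i_r$, where $r\ge0$.
  \State Settle $i_0,\dots,i_{r-1}$ with their favorites.
  \If{$i_r$ passed his latest test}
    \State Settle $i_r$ with his favorite, which is free.
  \Else
    \State Let $i_r$ wait, holding his most valuable free good.\label{line:hold}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Mechanism~\ref{alg:first} describes the first phase. A loop counts as a cycle, and the agents on a cycle or path are settled simultaneously. The path is finite because the waiting agents form no cycle and nobody points to $j$. Each waiting agent on a cycle or path gives his held good to his predecessor, so every held good always has a waiting holder.

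At most $n-1$ goods are closed during any test. Thus favorites exist, and by \eqref{eq:mass} every budget at a test lies in $[\frac1{4n},\frac n4]$.

\begin{lemma}\label{lem:settled}
At the end of the first phase, every settled agent $i$ has $v_i(S)\le v_i(c_i)$ whenever $S$ is a single open good, or a set of free goods with $p(S)<1$.
\end{lemma}

\begin{proof}
Consider the last test of $i$, which he passed with $h=v_i(c_i)$. A good that is open at the end was open then, so it is worth at most $h$.

Now let $S$ be a set of free goods with $p(S)<1$. Its goods were free at that test. Each large good $g\in S$ has final price below $1$, so (T1) gives $v_i(g)\le hp(g)/2$. By subadditivity, the large goods of $S$ are together worth at most $h/2$. By (T2), so are its small goods.
\end{proof}

\subsection{Completing the Allocation}

\begin{lemma}\label{lem:complete}
After the first phase, an EF1 allocation can be computed in polynomially many steps such that every settled agent $i$ receives $c_i$, and every waiting agent receives a bundle worth at least the good he holds.
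\end{lemma}

\begin{proof}
Let $k$ be the number of settled agents and $F$ the set of free goods. The words ``held'' and ``waiting'' refer to the end of the first phase. Partition $F$ into singletons, and merge two parts as long as some two have total price below $1$. Call the resulting parts $P_1,\dots,P_q$ \emph{blocks}. Each block is a singleton or has price below $1$. By Lemma~\ref{lem:settled},
\begin{equation}\label{eq:blocks}
\text{no settled agent envies a block or a single held good.}
\end{equation}
If $q\ge2$, then any two blocks have total price at least $1$, so $p(F)\ge q/2$. By \eqref{eq:mass}, this gives $k\ge2q-1\ge q+1$. Hence one of the following cases applies.

\paragraph{Case 1: $k\le q\le1$.}
Some agent is waiting, since $n\ge2$. Allocate $F$ by running the Envy-Graph Procedure on the waiting agents, starting from their held goods. Each of their final bundles consists of one held good and a subset of $F$. As there is at most one block, the settled agents satisfy EF1 by \eqref{eq:blocks}. Their own bundles are singletons, so the whole allocation is EF1.

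\paragraph{Case 2: $k\ge q+1$.}
We maintain a bundle for each waiting agent, initially his held good, and a \emph{spare} bundle, initially empty. At the start, all goods of $F$ are unassigned and all blocks are \emph{unfinished}. Repeat the following.
\begin{enumerate}
\item If some waiting agent envies the spare, he takes it, and his old bundle becomes the spare.
\item Otherwise, let $P$ be the block that meets the spare. If there is none, let $P$ be an unfinished block. If there is none of those either, stop.
\begin{enumerate}
\item If $P$ has an unassigned good, add one such good to the spare.
\item If not, remove all goods of $P$ from the spare, making them unassigned, and mark $P$ as finished. A finished block stays finished.
\end{enumerate}
\end{enumerate}
The utilities of waiting agents never decrease. Moreover, these invariants hold:
\begin{enumerate}
\item[(I1)] Every bundle contains at most one held good and meets at most one block.
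\item[(I2)] Every nonempty bundle has a good whose removal leaves a set that no waiting agent envies.
\item[(I3)] No waiting agent envies the set of unassigned goods of a finished block.
\end{enumerate}
Invariant (I1) follows from the choice of $P$. For (I2), a bundle changes only when no waiting agent envies it, and it then gains one good or shrinks. For (I3), right after step 2(b) the unassigned goods of $P$ form a subset of the previous spare, which was unenvied. This set only shrinks until step 2(b) is next applied to $P$.

We now bound the number of steps. Step 2(b) finishes a new block at most $q$ times. Every other execution of it reduces the number of bundles that meet a finished block. This number is at most $n$, and it grows only when a new block is finished. So step 2(b) occurs at most $q(n+1)$ times. There are at most $m$ additions before it next occurs or the process stops. While the bundles are unchanged, step 1 occurs at most $n^2$ times.

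At the end, all blocks are finished. The spare is empty or a single held good, and no waiting agent envies it. Give the spare and the $q$ unassigned parts of the blocks to $q+1$ different settled agents, in addition to their closed goods.

For a settled agent $j$, nobody envies $A_j-c_j$. This follows from \eqref{eq:blocks} for settled agents, and from (I3) and the property of the spare for waiting agents. For a waiting agent $j$, the EF1 condition toward $A_j$ follows from (I2) for waiting agents, and from (I1) and \eqref{eq:blocks} for settled agents.
\end{proof}

Our mechanism runs Mechanism~\ref{alg:first} and returns the allocation of Lemma~\ref{lem:complete}.

\subsection{Bounding the Incentive Ratio}

Fix a profile in which agent $i$ reports truthfully, and let $a$ be his final utility. Let $h_1$ be his value for his favorite when he is first tested, in Line~\ref{line:arrive}.

\begin{lemma}\label{lem:drop}
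$h_1\le16n^{102}a$.
\end{lemma}

\begin{proof}
If $i$ passes his first test, he is settled with his favorite, and $a\ge h_1$. Otherwise he takes a good in Line~\ref{line:hold} some number $T\ge1$ of times. By \emph{test $t$} we mean his last test before the $t$-th of these times. He fails all these tests, and test $1$ is his first test. Let $h_t>0$ be the value of his favorite at test $t$, and let $\beta_t$ be his budget there. Then $h_1\ge\dots\ge h_T$ and $\beta_1\le\dots\le\beta_T$.

The good he takes after test $t$ is the best of those that were free at that test. If $t<T$, he still holds it at test $t+1$. If $t=T$, he either holds it until the first phase ends or is settled with a good at least as valuable. Therefore every good $g$ that is free at test $t$ satisfies
\begin{equation}\label{eq:next}
v_i(g)\le h_{t+1}\quad\text{if }t<T,\qquad\qquad v_i(g)\le a\quad\text{if }t=T.
\end{equation}

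Suppose $h_t\ge4na$. By Lemma~\ref{lem:floor}, applied to the final allocation, the small goods at test $t$ are together worth at most $na+h_t/4\le h_t/2$. So it is (T1) that fails. Consequently a large free good exists, and after the test his stakes in free goods have total size exactly $\beta_t$. This large good is worth more than $h_t/(4n)\ge a$, which contradicts \eqref{eq:next} if $t=T$. Hence
\begin{equation}\label{eq:last}
h_T<4na.
\end{equation}

Let $\delta=1/25$ and $\beta_{T+1}=\beta_T$. Choose $t\in[T]$ to maximize
\[
\beta_t\,\beta_{t+1}\,h_t^{\delta}.
\]
Any two of these budgets are within a factor $n^2$ of each other, so $h_1\le n^{4/\delta}h_t=n^{100}h_t$. It remains to prove $h_t\le16n^2a$.

Assume the contrary. Then $t<T$, and after test $t$ the stakes of $i$ in free goods have total size $\beta_t$. Consider one such stake $[s,u]$, in a good $g$. He acquired it at this test or an earlier one, when his favorite had some value $h\ge h_t$. At that time $g$ was large, and he did not exceed its target price. Together with \eqref{eq:last}, this gives
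\[
v_i(g)>\frac{h_t}{4n}>4na>h_T
\qquad\text{and}\qquad
u\le\frac{2v_i(g)}{h_t}.
\]
By \eqref{eq:next}, there is a unique $\ell\in\{t+1,\dots,T-1\}$ with $h_{\ell+1}<v_i(g)\le h_\ell$. Call $\ell$ the \emph{level} of the stake, and put $\rho_\ell=h_t/h_\ell\ge1$. Since $v_i(g)>h_{\ell+1}$, the good $g$ is closed by test $\ell+1$. Since $u\le2/\rho_\ell$, the stake then contributes
\[
\frac{\sqrt u-\sqrt s}{4}\ge\frac{u-s}{8\sqrt u}\ge\frac{(u-s)\sqrt{\rho_\ell}}{8\sqrt2}
\]
to his budget. This contribution is not part of $\beta_t$, because $g$ was free at test $t$.

Let $\mu_\ell\beta_t$ be the total size of these stakes of level $\ell$, so that $\sum_\ell\mu_\ell=1$. For every $\ell\in\{t+1,\dots,T-1\}$,
\[
1+\frac1{8\sqrt2}\sum_{r=t+1}^{\ell}\mu_r\sqrt{\rho_r}
\le\frac{\beta_{\ell+1}}{\beta_t}
\le\frac{\beta_{t+1}}{\beta_\ell}\,\rho_\ell^{\delta}
\le\rho_\ell^{\delta}.
\]
The second inequality is the choice of $t$, and the third uses $\ell\ge t+1$. Define $Q(x)=\sum_{r:\,\rho_r\le x}\mu_r\sqrt{\rho_r}$. As $\rho_r$ is nondecreasing in $r$, we obtain $Q(x)\le8\sqrt2\,(x^\delta-1)$ for all $x\ge1$. Using $\int_\rho^\infty\frac{dx}{2x^{3/2}}=\rho^{-1/2}$, we conclude that
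\[
1=\sum_r\mu_r
=\int_1^\infty\frac{Q(x)}{2x^{3/2}}\,dx
\le8\sqrt2\left(\frac1{1-2\delta}-1\right)
=\frac{16\sqrt2}{23}<1,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mechanism is EF1 by Lemma~\ref{lem:complete}. The first phase has at most $2n$ rounds of its inner loop in total, since each round settles an agent or ends the loop. So both phases take polynomially many steps.

The execution before the first test of agent $i$ does not depend on his report, and goods closed by then stay with their owners. Whatever he reports, he therefore receives only goods of true value at most $h_1$ each. By Lemma~\ref{lem:floor}, applied to the truthful allocation, and Lemma~\ref{lem:drop}, any such bundle is worth at most
\[
na+(n-1)h_1\le16n^{103}a.\qedhere
\]
\end{proof}

\section{Two Agents}

We now determine the optimal ratio for $n=2$. The upper bound needs only subadditivity, and the lower bound holds even with cancelability.

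\subsection{Upper Bound}

We use the discrete cut-and-choose protocol of \cite{BCF22}. Let $j\ge1$ be the least index with $v_1(\{g_1,\dots,g_j\})\ge v_1(\{g_{j+1},\dots,g_m\})$. Agent $2$ receives the better of $L=\{g_1,\dots,g_{j-1}\}$ and $R=\{g_{j+1},\dots,g_m\}$ according to his report. Agent $1$ receives the other set together with $g_j$.

\begin{theorem}\label{thm:two}
For two agents with subadditive valuations, this mechanism is EF1 and has incentive ratio at most $2$.
\end{theorem}

\begin{proof}
The choice of $j$ gives $v_1(L+g_j)\ge v_1(R)$ and $v_1(R+g_j)\ge v_1(L)$. A truthful agent $1$ thus has no envy, and by subadditivity he receives at least $v_1(G)/2$. A truthful agent $2$ has no envy once $g_j$ is removed. He cannot gain by lying, because $L$ and $R$ do not depend on his report.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Every EF1 mechanism for two agents with subadditive cancelable valuations has incentive ratio at least $2$.
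\end{theorem}

Suppose that such a mechanism has incentive ratio $\alpha<2$, and fix $\epsilon>0$ with $\alpha(1+\epsilon)<2$. We take $m$ to be a sufficiently large absolute constant.

\paragraph{The valuations.}
A \emph{type} consists of nonnegative additive weights $w$ on $G$ and a threshold $\tau\in(0,w(G)]$. A set $S$ is \emph{winning} if $w(S)\ge\tau$. The type stands for the valuation
\[
v(S)=
\begin{cases}
0, & w(S)=0,\\
1+\epsilon\,w(S)/w(G), & 0<w(S)<\tau,\\
2+\epsilon\,w(S)/w(G), & w(S)\ge\tau.
\end{cases}
\]
This is a strictly increasing function of $w(S)$. Hence $v$ is monotone and cancelable, and EF1 for $v$ is equivalent to EF1 for $w$. It is also subadditive. If $w(S)=0$, then $v(S\cup T)=v(T)$. If both $S$ and $T$ have positive weight, then
\[
v(S\cup T)\le2+\epsilon\,\frac{w(S)+w(T)}{w(G)}\le v(S)+v(T).
\]

All reports below are types, and unspecified weights are $0$. Let $[S]$ be the type with weight $1$ on each good of $S$ and threshold $|S|$. Its winning sets are the supersets of $S$. We abbreviate $\{x,y\}$ to $xy$. By EF1, an agent who reports $[xy]$ receives at least one of $x$ and $y$.

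We say that an agent \emph{can get $S$ against $\theta$} if some report gives him a superset of $S$ when the other agent reports $\theta$.

\begin{lemma}\label{lem:conflict}
Suppose an agent can get a winning set of $\theta$ against $\theta'$.
\begin{enumerate}
\item[(i)] He receives a winning set of $\theta$ when he reports $\theta$ against $\theta'$.
\item[(ii)] If every winning set of $\theta$ meets every winning set of $\theta'$, then the other agent cannot get a winning set of $\theta'$ against $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) failed, an agent of true type $\theta$ could raise his utility from at most $1+\epsilon$ to at least $2$. If (ii) failed, then by (i) both agents would receive winning sets in the same profile, although their bundles are disjoint.
\end{proof}

An agent \emph{controls} a triple of goods if, against every type, he can get some two of its goods.

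\begin{lemma}\label{lem:control}
Every triple is controlled by some agent.
\end{lemma}

\begin{proof}
Let $\theta$ have weight $1$ on each good of the triple and threshold $2$. When both agents report $\theta$, one of them receives at most one of these goods. By Lemma~\ref{lem:conflict}(i), he cannot get two of them against $\theta$. As all goods are allocated, the other agent controls the triple by reporting $\theta$.
\end{proof}

\paragraph{A homogeneous set of goods.}
Order the goods by index. When both agents report $[xy]$, each receives exactly one of $x$ and $y$. Color the pair $xy$ by the agent who receives the smaller good. Color each triple by recording which agents control it and, for each agent and each two pairs $P,P'$ inside the triple, whether that agent can get $P$ against $[P']$. Here pairs are identified by their positions within the ordered triple.

The number of colors is an absolute constant. By Ramsey's theorem \cite{Ram30}, for large enough $m$ there is a set $H$ of nine goods in which all pairs have the same color and all triples have the same color. By Lemma~\ref{lem:control}, after renaming the agents if necessary, agent $1$ controls every triple in $H$.

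\begin{lemma}\label{lem:four}
For every $S\subseteq H$ with $|S|=4$, there are $t\in S$ and distinct $d,e\in H\setminus S$ such that agent $1$ cannot get $S$ against either of these types:
\begin{itemize}
\item the type $[dt]$;
\item the type $\theta_{t,d,e}$ with $w(t)=1$, $w(d)=w(e)=2$ and threshold $5$.
\end{itemize}
\end{lemma}

\begin{proof}
Let agent $1$ report $[S]$. Let agent $2$ report weight $2$ on each good of $S$ and weight $1$ on each of the five goods of $H\setminus S$, with any threshold. Suppose agent $2$ receives $r$ goods of $S$ and $s$ goods of $H\setminus S$.

EF1 for agent $1$ gives $r\le2$. EF1 for agent $2$ gives $2r+s\ge13-(2r+s)-2$, so $2r+s\ge6$. It follows that $r\ge1$ and $s\ge2$. Thus agent $2$ can get some $\{t,d,e\}$ against $[S]$, with $t\in S$ and distinct $d,e\in H\setminus S$. This set is winning for both types in the statement, and all their winning sets contain $t$. Lemma~\ref{lem:conflict}(ii) completes the proof.
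\end{proof}

The next lemma gives agent $2$ certain pairs, and the one after it shows that this denies him others.

\begin{lemma}\label{lem:outer}
Let $c,d,e\in H$ be distinct, with $c$ the smallest or the largest of the three. Then agent $2$ can get $cd$ or $ce$ against $[de]$.
\end{lemma}

\begin{proof}
All triples in $H$ have the same color, so it suffices to find one example for each position of $c$. Let $S$ be the four smallest goods of $H$, and take $t,d,e$ from Lemma~\ref{lem:four}. Let agent $1$ report $[de]$ and agent $2$ report $\theta_{t,d,e}$.

Agent $2$ receives $d$ or $e$. Otherwise his bundle would have weight at most $1$, while the other bundle would have weight at least $2$ after any removal. By Lemma~\ref{lem:four}, agent $1$ does not receive all of $S$. So agent $2$ also receives some $c\in S$, and $c$ is smaller than $d$ and $e$. Taking $S$ to be the four largest goods gives the other example.
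\end{proof}

\begin{lemma}\label{lem:deny}
Let $c,d,e\in H$ be distinct. If agent $2$ can get $cd$ or $ce$ against $[de]$, then he cannot get $ce$ against $[cd]$.
\end{lemma}

\begin{proof}
Let $\theta$ have $w(c)=4$, $w(e)=2$, $w(d)=1$ and threshold $5$. Its winning sets are the supersets of $cd$ or $ce$. By the hypothesis and Lemma~\ref{lem:conflict}(ii), agent $1$ cannot get $de$ against $\theta$.

Since agent $1$ controls $\{c,d,e\}$, some report against $\theta$ gives him exactly $cd$ or exactly $ce$ from this triple. The latter would leave agent $2$ with weight $1$ and violate EF1. Hence agent $1$ can get $cd$ against $\theta$. All winning sets of $[cd]$ and of $\theta$ contain $c$. By Lemma~\ref{lem:conflict}(ii), agent $2$ cannot get the winning set $ce$ of $\theta$ against $[cd]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:outer} and~\ref{lem:deny} show that, for distinct $x,y,z\in H$,
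\begin{equation}\label{eq:extreme}
\text{if $x$ is the smallest or largest of the three, agent $2$ cannot get $xz$ against $[xy]$.}
\end{equation}
In the profiles $([xy],[xy])$ with $x,y\in H$, agent $2$ either always receives the smaller good of the pair or always receives the larger one. In the first case, let $S$ be the four largest goods of $H$. In the second case, let $S$ be the four smallest.

Take $t\in S$ and $d\in H\setminus S$ from Lemma~\ref{lem:four}, and let both agents report $[dt]$. Agent $2$ receives $d$, and agent $1$ receives $t$. For every other $s\in S$, the good $d$ is the smallest or largest of $\{d,t,s\}$, so by \eqref{eq:extreme} agent $2$ does not receive $s$. Thus agent $1$ receives all of $S$ against $[dt]$, contradicting Lemma~\ref{lem:four}.
\end{proof}

For subadditive cancelable valuations and any number of agents, Round-Robin is EF1 \cite{ABLLR23} and has incentive ratio at most $2$ \cite[Theorem~5.1]{TY23}. With Theorems~\ref{thm:two} and~\ref{thm:lower}, this gives the following.

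\begin{corollary}
The optimal incentive ratio of EF1 mechanisms is exactly $2$ for two agents with subadditive valuations. It is also exactly $2$ for subadditive cancelable valuations, both for two agents and in the worst case over $n$, and there Round-Robin attains it.
\end{corollary}

\section{Discussion and Future Directions}

For each number of agents, subadditivity alone makes exact EF1 compatible with a finite incentive ratio. Our bound grows with $n$, and we have no lower bound that does. The main remaining question is whether exact EF1 permits an absolute constant. A smaller step would be a linear bound, matching the ratio that \cite{TY23} obtains with $\frac12$-EF1 for submodular valuations.

The valuations in Theorem~\ref{thm:lower} are in general not submodular, so the theorem does not improve the lower bounds for additive or submodular valuations. Its proof also uses exactly two agents and a very large number of goods. It would be interesting to know how few goods suffice, and whether Round-Robin is optimal for subadditive cancelable valuations at every fixed $n\ge3$.

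\end{document}
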